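# The Price of Convexity in $\mathcal S$-Certificates, and How Many Votes Remove It

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathcal S$-certificate of a classifier contains its Lipschitz certificates in all norms, which makes it a natural tool against an adversary who may choose among several norms. We ask how much of the robustness that the data permit is captured in this way. For unions of $\ell_p$ balls in $\mathbb R^d$, the best $\mathcal S$-Lipschitz classifier loses a factor $\Theta(d^{1/8})$ in radius in the worst case. This already happens for $\ell_1,\ell_2,\ell_\infty$, and no weighted average of classifiers does better. A majority vote of three classifiers reduces the loss for three norms to $2$. For $m$ general norms, bounded loss takes exactly $\binom m2$ members. For general unions of $\ell_p$ balls, the optimal loss of $N$ members, over all aggregation rules, is $d^{\Theta(1/\sqrt N)}$ up to a constant factor. Hence $\Theta(\log^2 d)$ members are necessary and sufficient for constant loss.

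## 1 Introduction

Against a single norm, Lipschitz certification gives nothing away. If any classifier is robust at radius $\epsilon$ on a dataset, then some classifier has a Lipschitz certificate of that radius (Yang et al., 2020). A realistic adversary is not tied to one norm, however, and a common model lets it choose from a union of $\ell_1$, $\ell_2$ and $\ell_\infty$ balls (Tramèr & Boneh, 2019; Maini et al., 2020).

Petrov et al. (2023) developed a theory suited to this situation. They replace the Lipschitz constant by a set $\mathcal S$ of gradients and obtain one certificate that dominates those of all norms. They also bound what a weighted average of classifiers gains over its members, and find the gain small. These results compare certificates with one another. They do not compare them with the robustness that is achievable on the data, and they do not cover other ways of combining classifiers. We therefore ask:

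i. *By how much can an arbitrary classifier be more robust than the best $\mathcal S$-certificate of any classifier or weighted average?*

ii. *Can another aggregation rule recover the difference from $\mathcal S$-Lipschitzness alone? If so, how many members does it need?*

We call the factor by which a method has to shrink the threat model its *loss*. Sections 3 and 4 give these answers:

i. For unions of $\ell_p$ balls, the worst-case loss lies between $\frac14d^{1/8}$ and $2d^{1/8}$ (Theorem 1). The lower bound uses only $\ell_1,\ell_2,\ell_\infty$ and holds for *every* method with convex certificates.

ii. Voting brings the loss down to $2$ with one member for each *pair* of norms. For general norms, no rule has bounded loss with fewer members (Theorem 2). For unions of $\ell_p$ balls, the optimal worst-case loss of $N$ members lies between $\frac1{400}d^{1/(256\sqrt N)}$ and $2d^{1/(2\sqrt N)}$ (Theorem 3).

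The lower bounds allow asymmetric gradient sets and rules that read the real-valued scores. All proofs are in Appendix B.

## 2 Related work

**Completeness of Lipschitz certificates.** Yang et al. (2020) use the distances to the classes as scores to certify separated data in one metric. Leino et al. (2021) and Béthune et al. (2022) prove related expressivity results. Our members are these distance classifiers, in suitably chosen norms. We are not aware of earlier bounds on the loss for a union of norms, or on the ensemble size that removes it.

**Robustness to several norms.** Khoury & Hadfield-Menell (2018) and Tramèr & Boneh (2019) give data on which robustness in one norm conflicts with robustness in another. Our data have no such conflict: a classifier robust to the whole union always exists. Croce & Hein (2020) observe that an affine classifier robust to two balls is robust to their convex hull, and compute the largest $\ell_p$ ball in the hull of an $\ell_1$ and an $\ell_\infty$ ball. They use convexity to get extra guarantees, whereas we measure its cost. Nandi et al. (2023) and Jiang et al. (2026) give training methods for multi-norm certification.

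**Certified voting.** Jonas & Evans (2020) certify majority and unanimity ensembles, and Mangal et al. (2023) show that weighted voting preserves soundness. Hammoudeh & Lowd (2023) certify sparse attacks by voting over disjoint sets of features, which is the mechanism of Example 1 below. Our voting rule uses pairwise intersecting quorums, a classical device in distributed computing (Maekawa, 1985).

## 3 The Loss of $\mathcal S$-Certificates

We first recall the framework of Petrov et al. (2023). For a non-empty bounded $\mathcal S\subset\mathbb R^d$, let $\rho_{\mathcal S}(\delta)=\sup_{g\in\mathcal S}g^\top\delta$. A function $h$ is *$\mathcal S$-Lipschitz* if
$$-\rho_{\mathcal S}(-\delta)\le h(x+\delta)-h(x)\le\rho_{\mathcal S}(\delta)\qquad\text{for all }x,\delta .$$
We use their class-difference mode, which gives the largest certificates. A classifier $f:\mathbb R^d\to\mathbb R^K$ comes with sets $\mathcal S_{i-k}=-\mathcal S_{k-i}$ such that $f_i-f_k$ is $\mathcal S_{i-k}$-Lipschitz. If $c_A$ is the top class at $x$, its *$\mathcal S$-certificate* is
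$$Q(x)=\{\delta:\rho_{\mathcal S_{i-c_A}}(\delta)<f_{c_A}(x)-f_i(x)\ \text{ for all } i\ne c_A\}.\tag{1}$$
The inequality is strict to exclude ties. A weighted average of classifiers is also certified by (1), with weighted Minkowski sums of the members' sets. In both cases $Q(x)$ is convex.

### 3.1 Threat Models and Loss

**Definition 1** (Threat model, separable data). A *threat model* is a finite union $U=B_1\cup\dots\cup B_m$ of closed norm balls centred at $0$. It is an *$\ell_p$ threat model* if $B_a=\{\delta:\|\delta\|_{p_a}\le\epsilon_a\}$ with $p_a\in[1,\infty]$ for all $a$. A *dataset* consists of non-empty compact class supports $D_1,\dots,D_K\subset\mathbb R^d$. It is *separable* if $x-x'\notin U+U$ whenever $x$ and $x'$ belong to different classes.

Here $+$ is the Minkowski sum. Separability says that the sets $D_i+U$ are disjoint. It holds exactly when some classifier is correct and robust to $U$ at every data point.

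**Definition 2** (Loss). A *method* is a family of predictors with sound certificates. Its *loss* on $U$ is the infimum of all $\lambda\ge1$ with the following property. For every $K$ and every separable dataset, some predictor in the family is correct and certifies $U/\lambda$ at every data point.

The loss of $\mathcal S$-certificates has a geometric description. Put
$$\kappa(U)=\inf\Big\{\lambda\ge1:\ \tfrac2\lambda\operatorname{conv}U\subseteq U+U\Big\}.$$

**Proposition 1.** *Every method with convex certificates has loss at least $\kappa(U)$. Single classifiers with $\mathcal S$-certificates have loss exactly $\kappa(U)$, and so do weighted averages of any number of them.*

For one norm, $\kappa=1$. For two norms, $\kappa\le2$, because $\operatorname{conv}U\subseteq B_1+B_2$. For three norms there is no bound.

**Example 1.** In $\mathbb R^3$, let $B_a$ be the box with half-width $M\ge1$ along axis $a$ and half-width $1$ along the other two axes. Take $D_1=\{0\}$ and $D_2=\{(3,3,3)\}$. Threshold each coordinate at $3/2$ and take the majority. This classifier is robust to all of $U$, since a perturbation changes at most one vote. However, $\operatorname{conv}U$ contains $\pm\frac M3(1,1,1)$. Convex certificates containing $U/\lambda$ would reach the midpoint from both data points whenever $\lambda\le2M/9$.

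### 3.2 The Sharp Exponent for $\ell_p$ Balls

Let $U_\star\subset\mathbb R^d$ be the union of the $\ell_1$, $\ell_2$ and $\ell_\infty$ balls of radii $d^{1/2}$, $d^{3/8}$ and $1$.

**Theorem 1.** *Let $d\ge2$. Every $\ell_p$ threat model in $\mathbb R^d$ satisfies $\kappa(U)\le2d^{1/8}$, whatever the number of balls. Conversely, $\kappa(U_\star)\ge\frac14d^{1/8}$.*

**Where the exponent comes from.** A flat vector on $d^t$ coordinates fits in $B_a$ up to the height $d^{\varphi_a(t)}$, where
$$\varphi_a(t)=\log_d\epsilon_a-t/p_a,\qquad t\in[0,1].\tag{2}$$
Each ball is thus described by a line with slope in $[-1,0]$. The convex hull of $U$ can use all these lines at once, while a point of $U+U$ can use only two. Two lines always approximate the upper envelope to within $1/8$, and for $U_\star$ they can do no better.

## 4 Ensembles with General Rules

Averaging cannot help, because it preserves convexity. We now allow any rule, and we give it the largest certificate that $\mathcal S$-Lipschitzness can justify.

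**Definition 3** (Ensemble). An *ensemble* consists of classifiers $f^1,\dots,f^N$, their sets $\mathcal S^j_{i-k}$, and a *rule*. The rule is an arbitrary map from the members' score differences to a class. The ensemble *certifies* $\delta$ at $x$ if, for every tuple of classifiers with the same sets and the same scores at $x$, the rule returns the same class at $x+\delta$ as at $x$. We write $\Lambda_N(U)$ for the loss of ensembles with $N$ members.

For probability outputs the differences determine the scores, so the rule sees everything. The loss $\Lambda_N$ is non-increasing in $N$, since a rule may ignore members.

### 4.1 One Member for Each Pair of Norms

Take one member for each pair $\{a,b\}$ of balls, and call the members whose pair contains $a$ the *quorum* of $a$. The *quorum rule* returns a class if some quorum votes for it unanimously, and returns a default class otherwise. Any two quorums share a member, so the rule is well defined. For $m=3$ it is majority vote.

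**Theorem 2.** *(i) For every union $U$ of $m\ge2$ norm balls, the quorum rule gives $\Lambda_{\binom m2}(U)\le2$.*

*(ii) For all $m\ge3$ and $\lambda\ge1$, there is a union $U$ of $m$ norm balls in dimension $\binom m2$ with $\Lambda_N(U)\ge\lambda$ for all $N<\binom m2$.*

**Two members do not help, but three do.**

**Proposition 2.** *Every threat model satisfies $\Lambda_2(U)\ge\kappa(U)/2$.*

Combining this with Theorems 1 and 2 gives
$$\Lambda_1(U_\star)\ \ge\ \Lambda_2(U_\star)\ \ge\ \tfrac18d^{1/8},\qquad \Lambda_3(U_\star)\le2 .$$

### 4.2 Ensemble Size for $\ell_p$ Threat Models

An $\ell_p$ threat model may contain arbitrarily many balls. Balls with nearby exponents can be merged at a small cost, which trades loss for ensemble size. Our main result is that merging followed by the quorum rule is optimal, up to the constant in the exponent.

**Theorem 3.** *For all $d\ge2$ and $N\ge1$,*
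$$\frac1{400}\,d^{\,1/(256\sqrt N)}\ \le\ \sup_U\Lambda_N(U)\ \le\ 2\,d^{\,1/(2\sqrt N)},$$
*where $U$ ranges over the $\ell_p$ threat models in $\mathbb R^d$.*

**Constant loss takes $\Theta(\log^2d)$ members.** With $N\ge(\log_2d)^2$ the loss is below $3$. Conversely, loss at most $C$ on all $\ell_p$ threat models requires $\sqrt N\ge\log d\,/\,(256\log(400C))$.

**Idea of the lower bound.** We use about $\sqrt N$ balls and build more than $N$ small datasets, each tied to a pair of balls. In each one, the two classes differ at three sparsity scales. They are arranged as in the fooling-set argument for the equality function (Kushilevitz & Nisan, 1997). This forces a single member to be sensitive at the middle scale and at an outer scale, in a prescribed ratio. We show that no member meets this requirement for two of the datasets. To handle asymmetric gradient sets, we use a Borsuk–Ulam theorem to find directions in which all the sets look symmetric.

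## 5 Discussion

**Certifying each norm separately does not avoid the loss.** All Lipschitz certificates of one classifier lie inside its $\mathcal S$-certificate (Petrov et al., 2023). Theorem 1 therefore applies to a network that reports one Lipschitz constant per norm. It also applies to local $\mathcal S$-certificates on a convex neighbourhood.

**The choice of rule matters.** On the data behind Theorem 1, a vote of three certifies $\Omega(d^{1/8})$ times more of $U_\star$ than the $\mathcal S$-certificate of any classifier or weighted average. The construction also indicates which kind of diversity is useful: members should specialise in pairs of norms.

**The radii matter.** If $\epsilon_2\le\sqrt{\epsilon_1\epsilon_\infty}$, the $\ell_2$ ball lies in the sum of the $\ell_1$ and $\ell_\infty$ balls (Aux. Lemma 2), so $\kappa\le2$. This holds for the CIFAR-10 radii $(12,0.5,0.03)$ of Maini et al. (2020). The obstruction appears only when more $\ell_2$ robustness is requested.

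**Limitations.** Our results concern worst-case data and the existence of classifiers, and they do not address training. The factor $d^{1/8}$ is modest at image dimensions, and we have not optimised the constants in Theorem 3. The hard datasets have two points, except in Theorem 3, where the supports are infinite. The lower bounds do not restrict verifiers that inspect a network and return non-convex certificates.

## 6 Conclusion

Against unions of $\ell_p$ balls, $\mathcal S$-certificates can be improved by a factor of order $d^{1/8}$ and no more. Weighted averaging gives none of this improvement. Voting gives all of it, up to a constant, with $O(\log^2d)$ members, and no rule does so with asymptotically fewer.

## References

- Bergh, J. and Löfström, J. *Interpolation Spaces.* Springer, 1976.
- Béthune, L. et al. Pay attention to your loss: understanding misconceptions about Lipschitz neural networks. NeurIPS, 2022.
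- Croce, F. and Hein, M. Provable robustness against all adversarial $l_p$-perturbations for $p\ge1$. ICLR, 2020.
- Fadell, E. and Husseini, S. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory Dynam. Systems*, 1988.
- Hammoudeh, Z. and Lowd, D. Provable robustness against a union of $\ell_0$ adversarial attacks. arXiv:2302.11628, 2023.
- Jiang, E., Cheung, D. S., and Singh, G. Towards generalized certified robustness with multi-norm training. TMLR, 2026.
- Jonas, M. A. and Evans, D. Certifying joint adversarial robustness for model ensembles. arXiv:2004.10250, 2020.
- Khoury, M. and Hadfield-Menell, D. On the geometry of adversarial examples. arXiv preprint, 2018.
- Kushilevitz, E. and Nisan, N. *Communication Complexity.* Cambridge University Press, 1997.
- Leino, K., Wang, Z., and Fredrikson, M. Globally-robust neural networks. ICML, 2021.
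- Maekawa, M. A $\sqrt N$ algorithm for mutual exclusion in decentralized systems. *ACM Trans. Comput. Syst.*, 1985.
- Maini, P., Wong, E., and Kolter, J. Z. Adversarial robustness against the union of multiple perturbation models. ICML, 2020.
- Mangal, R. et al. On the perils of cascading robust classifiers. ICLR, 2023.
- Milnor, J. and Stasheff, J. *Characteristic Classes.* Princeton University Press, 1974.
- Nandi, S. et al. Certified adversarial robustness within multiple perturbation bounds. arXiv:2304.10446, 2023.
- Petrov, A., Eiras, F., Sanyal, A., Torr, P. H. S., and Bibi, A. Certifying ensembles: a general certification theory with $\mathcal S$-Lipschitzness. arXiv:2304.13019, 2023.
- Tramèr, F. and Boneh, D. Adversarial training and robustness for multiple perturbations. NeurIPS, 2019.
- Yang, Y.-Y., Rashtchian, C., Zhang, H., Salakhutdinov, R., and Chaudhuri, K. A closer look at accuracy vs. robustness. NeurIPS, 2020.

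## A List of symbols

| Symbol | Meaning |
|---|---|
| $d,\ K,\ N,\ m$ | Dimension, and numbers of classes, members and balls |
| $B_a,\ p_a,\ \epsilon_a$ | A ball of the threat model $U$, its exponent and its radius |
| $\varphi_a$ | The line (2) describing $B_a$ |
| $\kappa(U)$ | Loss of $\mathcal S$-certificates |
| $\Lambda_N(U)$ | Loss of $N$ members under the best rule |
| $h_j,\ \rho_j$ | For $K=2$, the margin $f^j_1-f^j_2$ and the function $\rho_{\mathcal S^j_{1-2}}$ |

## B Deferred Proofs

We will often use the following consequence of Hölder's inequality. For every set $J$ of coordinates,
$$\|z\|_p\le\epsilon\quad\Longrightarrow\quad\frac1{|J|}\sum_{l\in J}|z_l|\le\epsilon\,|J|^{-1/p}.\tag{3}$$

### B.1 Single classifiers

**Aux. Lemma 1** (Yang et al., 2020). *Let $V$ be a closed norm ball. Suppose that $x-x'\notin2V$ whenever $x$ and $x'$ belong to different classes. Then some classifier is correct and satisfies $V\subseteq Q(x)$ at every data point $x$.*

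*Proof.* Let $-f_i(x)$ be the distance from $x$ to $D_i$ in the norm $\|\cdot\|_V$ whose unit ball is $V$. Each $f_i-f_k$ is $\mathcal S$-Lipschitz for the dual ball $\mathcal S$ of radius $2$, and $\rho_{\mathcal S}=2\|\cdot\|_V$. At a data point the true class has score $0$. By compactness, every other class has score below $-2$. Now apply (1). ∎

To obtain probability outputs, truncate the distances at $3$, subtract the mean score, multiply by a small constant and add $1/K$. The conclusion is unchanged.

**Proof of Proposition 1.** Let $1\le\lambda<\kappa(U)$, and choose $z\in\frac2\lambda\operatorname{conv}U$ outside $U+U$. The dataset $\{0\},\{z\}$ is separable. A convex set containing $U/\lambda$ contains $\pm z/2$. If both data points had such certificates, the point $z/2$ would receive both labels. So the loss is at least $\kappa(U)$.

Now let $\lambda>\kappa(U)$. Then $V=\frac1\lambda\operatorname{conv}U$ satisfies $2V\subseteq U+U$, so Aux. Lemma 1 applies to every separable dataset. Finally, weighted averages have convex certificates and include single classifiers. ∎

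The next lemma is the usual truncation argument of interpolation theory (Bergh & Löfström, 1976).

**Aux. Lemma 2.** *Let $B_a,B_b,B_c$ be $\ell_p$ balls, with lines as in (2).*

*(i) If $\varphi_c\le\varphi_a$ on $[0,1]$, then $B_c\subseteq B_a$.*

*(ii) If $\varphi_c\le\max\{\varphi_a,\varphi_b\}$ on $[0,1]$, then $B_c\subseteq B_a+B_b$.*

*Proof.* (i) If $p_c\le p_a$, use $\|z\|_{p_a}\le\|z\|_{p_c}$ and the hypothesis at $t=0$. Otherwise use $\|z\|_{p_a}\le d^{1/p_a-1/p_c}\|z\|_{p_c}$ and the hypothesis at $t=1$.

(ii) By (i), we may assume that neither $\varphi_a$ nor $\varphi_b$ dominates $\varphi_c$ on $[0,1]$. By symmetry, assume $\varphi_c(0)\le\varphi_a(0)$. Then
$$\varphi_a(1)<\varphi_c(1)\le\varphi_b(1),\qquad\varphi_b(0)<\varphi_c(0)\le\varphi_a(0).$$
Hence $p_a<p_c<p_b$, and $\varphi_a(t)=\varphi_b(t)$ for some $t\in(0,1)$. With $k=d^t$ and $\tau=d^{\varphi_a(t)}$, we have
$$\epsilon_a=\tau k^{1/p_a},\qquad\epsilon_b=\tau k^{1/p_b},\qquad\epsilon_c\le\tau k^{1/p_c}.$$
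Every $z\in B_c$ therefore satisfies $\sum_l|z_l/\tau|^{p_c}\le k$. On the coordinates with $|z_l|>\tau$, lowering the exponent to $p_a$ does not increase the sum, so this part of $z$ lies in $B_a$. On the other coordinates, raising it to $p_b$ does not increase the sum, so that part lies in $B_b$. If $p_b=\infty$, the last claim is immediate. ∎

**Proof of Theorem 1.** *Upper bound.* Let $\Phi=\max_c\varphi_c$ and
$$I_c=\{t\in[0,1]:\Phi(t)-\varphi_c(t)\le1/8\}.$$
Since $\Phi$ is convex, each $I_c$ is a closed interval or is empty. Among the intervals containing $0$, let $I_a$ be the longest. Among those containing $1$, let $I_b$ be the longest. We claim that $I_a\cup I_b=[0,1]$.

Suppose that $t$ lies in neither. Then no $I_c$ contains both $0$ and $t$, and none contains both $t$ and $1$. Let $c_0,c_1,c_2$ attain the maximum $\Phi$ at $0,t,1$ respectively. Then
$$\varphi_{c_0}(0)-\varphi_{c_1}(0)>\tfrac18,\qquad\varphi_{c_1}(t)-\varphi_{c_0}(t)>\tfrac18 .$$
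Adding these gives $t\,(1/p_{c_0}-1/p_{c_1})>1/4$. In the same way, $(1-t)(1/p_{c_1}-1/p_{c_2})>1/4$. Thus
$$1\ge\frac1{p_{c_0}}-\frac1{p_{c_2}}>\frac1{4t}+\frac1{4(1-t)}\ge1,$$
a contradiction.

By the claim, $\varphi_c-1/8\le\max\{\varphi_a,\varphi_b\}$ for all $c$. Aux. Lemma 2 gives $d^{-1/8}B_c\subseteq B_a+B_b$. The right-hand side is convex, so $d^{-1/8}\operatorname{conv}U\subseteq U+U$. Hence $\kappa(U)\le2d^{1/8}$.

*Lower bound.* Put $\gamma=d^{1/8}$ and index the balls of $U_\star$ by $p\in\{1,2,\infty\}$. The table lists the heights $\epsilon_pk^{-1/p}$ at three values of $k$.

| | $p=1$ | $p=2$ | $p=\infty$ |
|---|---|---|---|
| $k_1=1$ | $\gamma^4$ | $\gamma^3$ | $1$ |
| $k_2=\lceil\sqrt d\,\rceil$ | $\le1$ | $\ge\gamma/\sqrt2$ | $1$ |
| $k_\infty=d$ | $\gamma^{-4}$ | $\gamma^{-1}$ | $1$ |

Let $z_p\in B_p$ equal $\epsilon_pk_p^{-1/p}$ on the first $k_p$ coordinates and $0$ elsewhere. Set
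$$z=\frac{z_1+\sqrt2\,z_2+z_\infty}{2+\sqrt2}\in\operatorname{conv}U_\star .$$
Suppose that $\frac2\lambda z\in B_{p'}+B_{p''}$, and choose $p\notin\{p',p''\}$. Let $M$ be the largest height in row $k_p$ outside column $p$. By (3), the first $k_p$ coordinates of $\frac2\lambda z$ have mean at most $2M$. By the table, their mean is at least $\frac2\lambda\cdot\frac{\gamma M}{2+\sqrt2}$. Hence $\lambda\ge\gamma/(2+\sqrt2)\ge\gamma/4$. ∎

### B.2 Voting and two-point datasets

All the remaining lower bounds use $K=2$. A rule is then a function of the margins $h_1,\dots,h_N$. Let $C_j$ be the closed convex hull of $\mathcal S^j_{1-2}$, so that
$$\{g^\top\delta:g\in C_j\}=[-\rho_j(-\delta),\rho_j(\delta)].\tag{4}$$

**Aux. Lemma 3.** *Suppose that an ensemble predicts different classes at $x$ and $x'$, and certifies $\delta$ at $x$ and $\delta'$ at $x'$. Then, for some $j$, the intervals*
$$h_j(x)+[-\rho_j(-\delta),\rho_j(\delta)]\quad\text{and}\quad h_j(x')+[-\rho_j(-\delta'),\rho_j(\delta')]$$
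*are disjoint.*

*Proof.* For $g_j\in C_j$, the affine margin $y\mapsto h_j(x)+g_j^\top(y-x)$ is $\mathcal S^j_{1-2}$-Lipschitz and agrees with $h_j$ at $x$. By (4) and Definition 3, the rule returns the prediction at $x$ on the whole product of the first intervals. Likewise, it returns the prediction at $x'$ on the product of the second intervals. The two products are therefore disjoint, so some pair of factors is disjoint. ∎

**Aux. Lemma 4.** *Suppose that an ensemble of $N$ members is correct and certifies $U/\lambda$ on the dataset $\{0\},\{z\}$. Then some $G\in\mathbb R^{N\times d}$ satisfies $Gz\notin\frac1\lambda G(U+U)$.*

*Proof.* By (4), there are $g_j\in C_j$ with $g_j^\top z=h_j(z)-h_j(0)$. Let them be the rows of $G$. Suppose that $Gz=G\delta-G\delta'$ with $\delta,\delta'\in U/\lambda$. Then $h_j(0)+g_j^\top\delta=h_j(z)+g_j^\top\delta'$ for all $j$, contradicting Aux. Lemma 3. Since $U=-U$, the lemma follows. ∎

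**Proof of Theorem 2.** (i) Fix a separable dataset. For each pair $\{a,b\}$, the norm ball $V=\frac12(B_a+B_b)$ satisfies $2V\subseteq U+U$. Aux. Lemma 1 gives a member that is correct and certifies $V\supseteq\frac12B_a\cup\frac12B_b$ at every data point. For $\delta\in\frac12B_a$, every member in the quorum of $a$ is thus certified to vote for the true class at $x+\delta$. The quorum rule returns that class.

(ii) Index the coordinates by the two-element subsets $e$ of $\{1,\dots,m\}$. Let
$$B_a=\{\delta:\ |\delta_e|\le1\text{ if }a\in e,\quad|\delta_e|\le6\lambda\text{ if }a\notin e\},\qquad z=(3,\dots,3).$$
Any two indices $a,b$, equal or not, lie in a common $e$. That coordinate is at most $2$ on $B_a+B_b$, so $\{0\},\{z\}$ is separable.

Suppose that an ensemble of $N$ members is correct and certifies $U/\lambda$ on it, and take $G$ from Aux. Lemma 4. For $a\ne b$, separate $Gz$ from the compact convex set $\frac1\lambda G(B_a+B_b)$. This gives a vector $y$ in the row space of $G$ with
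$$3\sum_e|y_e|\ \ge\ y^\top z\ >\ \tfrac1\lambda\rho_{B_a+B_b}(y)\ \ge\ 6\sum_{e\ne\{a,b\}}|y_e|.$$
So $|y_{\{a,b\}}|>\sum_{e\ne\{a,b\}}|y_e|$. These $\binom m2$ vectors form a strictly diagonally dominant matrix, and are therefore linearly independent. Hence $N\ge\binom m2$. ∎

**Proof of Proposition 2.** Let $1\le\lambda<\kappa(U)/2$, and choose $z\in\frac1\lambda\operatorname{conv}U$ outside $U+U$. Let $G\in\mathbb R^{2\times d}$ be arbitrary. The point $\lambda Gz$ lies in the convex hull of the planar set $GU$, which contains $0$. By Carathéodory's theorem with one prescribed vertex, it is a convex combination of $0$ and two points of $GU$. As $\alpha U\subseteq U$ for $\alpha\in[0,1]$, we get $\lambda Gz\in G(U+U)$. By Aux. Lemma 4, no ensemble of two members is correct and certifies $U/\lambda$ on the separable dataset $\{0\},\{z\}$. ∎

### B.3 Proof of Theorem 3

**Upper bound.** Let $m\ge2$ be maximal with $\binom m2\le N$. Then $N<\binom{m+1}2\le m^2$. Split $[0,1]$ into $m$ intervals of equal length, and group the balls according to the interval containing $1/p_c$. From each non-empty group, keep one ball $B_a$ with the largest value of $\varphi_a(1/2)$.

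Every ball $B_c$ in that group has $\varphi_c\le\varphi_a+1/(2m)$ on $[0,1]$. By Aux. Lemma 2(i), the union $U'$ of the kept balls satisfies $d^{-1/(2m)}U\subseteq U'\subseteq U$. Data separable for $U$ are separable for $U'$. Theorem 2(i), with balls repeated if necessary, certifies $U'/2$. Hence $\Lambda_N(U)\le2d^{1/(2m)}\le2d^{1/(2\sqrt N)}$. ∎

The lower bound needs two tools. The first is a known form of the Borsuk–Ulam theorem for products of spheres (cf. Fadell & Husseini, 1988).

**Aux. Lemma 5.** *Let $\Psi:(\mathbb S^n)^T\to\mathbb R^r$ be continuous, with $n\ge r(2^T-1)$. Then $\Psi$ is constant on some orbit $\{(\pm\omega_1,\dots,\pm\omega_T)\}$.*

*Proof.* For non-empty $A\subseteq\{1,\dots,T\}$, define
$$\Psi_A(\omega)=2^{-T}\sum_{\sigma\in\{\pm1\}^T}\Big(\prod_{s\in A}\sigma_s\Big)\Psi(\sigma_1\omega_1,\dots,\sigma_T\omega_T).$$
By Fourier inversion, it suffices to find a common zero of all $\Psi_A$. The map $\Psi_A$ is odd in $\omega_s$ for $s\in A$ and even in the other variables. So the $\Psi_A$ together form a section of the bundle $\bigoplus_A(\bigotimes_{s\in A}\mathcal L_s)^{\oplus r}$ over $(\mathbb{RP}^n)^T$, where $\mathcal L_s$ is the tautological line bundle of the $s$-th factor. Its top Stiefel–Whitney class is
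$$\prod_A\Big(\sum_{s\in A}x_s\Big)^r\in\mathbb F_2[x_1,\dots,x_T]/(x_1^{n+1},\dots,x_T^{n+1}).$$
This is a non-zero polynomial of degree at most $n$, so it is non-zero in the quotient. Every section of such a bundle has a zero (Milnor & Stasheff, 1974, §4). ∎

**Aux. Lemma 6.** *For $k\ge2$ and $n=\lfloor k/2\rfloor$, there is an odd continuous map $v:\mathbb S^n\to\mathbb R^k$ with $\|v(\omega)\|_1=k$ and $\|v(\omega)\|_\infty\le2$ for all $\omega$.*

*Proof.* Regard $\omega$ as a non-zero polynomial of degree at most $n$. At least $k-n\ge k/2$ of the values $\omega(1),\dots,\omega(k)$ are non-zero. Let $\theta(\omega)>0$ be the $(k-n)$-th largest of their absolute values. It is continuous and even in $\omega$. Clip each $\omega(l)/\theta(\omega)$ to $[-1,1]$. The resulting vector has mean absolute value in $[1/2,1]$, and we divide by that mean. ∎

**Lower bound.** Set
$$T=\lfloor\sqrt N\rfloor+1,\qquad\beta=\big\lfloor(d/2)^{1/(128T)}\big\rfloor,\qquad\lambda=\beta/152 .$$
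Then $N<T^2$ and $T\le2\sqrt N$. Since $\beta\ge\frac12(d/2)^{1/(128T)}$, we have $\lambda\ge\frac1{400}d^{1/(256\sqrt N)}$. It therefore suffices to find $U$ with $\Lambda_N(U)\ge\lambda$. Losses are at least $1$, so we may assume $\lambda\ge1$.

**Step 1: the threat model.** Let $q=\beta^{16}$. Let $U$ be the union of the balls $B_0,\dots,B_{8T}$ with
$$\frac1{p_c}=1-\frac c{8T},\qquad\epsilon_c=\beta^{-c^2/T}.$$
The height of $B_c$ on $q^s$ coordinates is
$$H_c(s)=\epsilon_c\,q^{-s/p_c}=\beta^{\,s^2/T-16s}\cdot\beta^{-(s-c)^2/T}.$$
In particular, for integers $s,c,c'$,
$$|s-c'|>|s-c|\ge T\quad\Longrightarrow\quad H_{c'}(s)\le H_c(s)/\beta.\tag{5}$$

We use the outer scales $L=T$ and $R=8T$, and the middle scales $I=\{4T,\dots,5T-1\}$. For each of these scales $s$, reserve a block of $q^s$ coordinates. The blocks can be disjoint, because their total size is at most $2q^{8T}=2\beta^{128T}\le d$. Write $|z|_s$ for the mean absolute value of $z$ on block $s$.

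Take $v$ and $n$ from Aux. Lemma 6 with $k=q^T$. Let $v_s(\omega)\in\mathbb R^d$ consist of $q^{s-T}$ copies of $v(\omega)$ on block $s$, and be zero elsewhere. By (3) and $\|v(\omega)\|_\infty\le2$,
$$z\in B_c\ \Rightarrow\ |z|_s\le H_c(s),\qquad\qquad H_c(s)\,v_s(\omega)\in2B_c.\tag{6}$$

**Step 2: the dataset.** A *gadget* is a pair of integers $(i,w)$ with $i\in I$ and $T\le w<2T$. There are $T^2$ gadgets. To each we attach the balls with indices $a=i-w$ and $b=i+w$. Then
$$2T<a<4T,\qquad5T\le b<7T,\qquad H_a(i)=H_b(i).$$
The distances $a-L$, $w$ and $R-b$ are all at least $T$. Put $\eta=3/\beta$ and define
$$o(\omega)=H_a(L)v_L(\omega)+H_b(R)v_R(\omega),\qquad u(\omega)=H_a(i)v_i(\omega),$$
$$X_1(\omega)=x_0+3\big(o(\omega)+u(\omega)\big),\qquad X_2(\omega)=x_0+(3+\eta)\big(o(\omega)-u(\omega)\big).$$
The gadget contributes $X_1(\mathbb S^n)$ to $D_1$ and $X_2(\mathbb S^n)$ to $D_2$. Choose the centres $x_0$ so far apart that no difference of points from distinct gadgets lies in $U+U$.

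**Step 3: the dataset is separable.** Let $z=X_1(\omega)-X_2(\omega')$ for one gadget, and put
$$\xi_\pm=\tfrac1k\|3v(\omega)\pm(3+\eta)v(\omega')\|_1 .$$
Then
$$|z|_L=\xi_-H_a(L),\qquad|z|_i=\xi_+H_a(i),\qquad|z|_R=\xi_-H_b(R).$$
The triangle inequality gives $\xi_\pm\ge\eta>2/\beta$ and $\xi_++\xi_-\ge6$.

Say that $c$ *covers* the scale $s$ if $2H_c(s)\ge|z|_s$. If $z\in B_c+B_{c'}$, then by (6) each of $L,i,R$ is covered by $c$ or $c'$. By (5) and $\xi_\pm>2/\beta$:

- covering $L$ requires $c\le a$;
- covering $i$ requires $a\le c\le b$;
- covering $R$ requires $c\ge b$.

If $\xi_-\ge3$, then $a$ does not cover $L$ and $b$ does not cover $R$. Otherwise $\xi_+\ge3$, and neither $a$ nor $b$ covers $i$. In both cases no index covers two of the three scales. Hence $z\notin U+U$.

**Step 4: symmetric perturbations.** Suppose, for a contradiction, that an ensemble of $N$ members is correct and certifies $U/\lambda$ on this dataset. For $(\omega_s)_{s\in I}\in(\mathbb S^n)^T$ and a gadget $(i,w)$, define
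$$P=H_a(L)v_L(\omega_i)+\sum_{s\in I,\ s\le i}2^{s-i}H_a(s)v_s(\omega_s),$$
$$P'=H_b(R)v_R(\omega_i)+\sum_{s\in I,\ s>i}2^{i-s}H_b(s)v_s(\omega_s).$$
By (6), $P\in6B_a$ and $P'\in6B_b$.

For each member $j$ and each gadget, consider the six continuous functions
$$h_j(X_1(\omega_i)),\quad\rho_j(P),\quad\rho_j(P'),\quad\rho_j(v_L(\omega_i)),\quad\rho_j(v_i(\omega_i)),\quad\rho_j(v_R(\omega_i)).$$
There are $r=6NT^2<6T^4$ of them, and $r2^T\le6\cdot2^{5T}\le2^{16T-1}\le n$. By Aux. Lemma 5, we can fix $(\omega_s)_{s\in I}$ so that none of these values changes when any of the $\omega_s$ change sign. In particular, $\rho_j(y)=\rho_j(-y)\ge0$ for each vector $y$ in the list.

For a gadget, put $x=X_1(\omega_i)$ and $x'=X_2(\omega_i)$. Apply Aux. Lemma 3 with $\delta=P/(6\lambda)$ and $\delta'=P'/(6\lambda)$. It gives a member $j$ with
$$\rho_j(P)+\rho_j(P')<6\lambda\,|h_j(x')-h_j(x)|.\tag{7}$$
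We say that such a member *serves* the gadget.

**Step 5: what serving a gadget requires.** Let $j$ serve $(i,w)$. Write $\sigma_s=\rho_j(v_s(\omega_s))$ for $s\in I$, and
$$y_L=H_a(L)\rho_j(v_L(\omega_i)),\qquad y_R=H_b(R)\rho_j(v_R(\omega_i)),$$
$$Y=y_L+y_R,\qquad Z=H_a(i)\sigma_i,\qquad W=\rho_j(P)+\rho_j(P').$$

We first bound $W$ from below. Let $P_s$ be the sum of the terms of $P$ that depend on $\omega_s$. It is the midpoint of $P$ and the vector obtained from $P$ by negating all variables other than $\omega_s$. Convexity and sign invariance give $\rho_j(P)\ge\rho_j(P_s)$. The same holds for $P'$. Taking $s=i$ and using subadditivity,
$$W\ge|y_L-Z|+y_R\ge|Y-Z|.\tag{8}$$
Taking $s\ne i$,
$$W\ge2^{s-i}H_a(s)\sigma_s\quad(s<i),\qquad W\ge2^{i-s}H_b(s)\sigma_s\quad(s>i).\tag{9}$$

Next we bound the right-hand side of (7). Let $\bar x=X_1(-\omega_i)$, so that $h_j(\bar x)=h_j(x)$. With $o=o(\omega_i)$ and $u=u(\omega_i)$,
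$$x'-x=\eta\,o-(6+\eta)u,\qquad x'-\bar x=(6+\eta)o-\eta\,u .$$
We have $\rho_j(\pm o)\le Y$ and $\rho_j(\pm u)=Z$. Applying $\mathcal S$-Lipschitzness to both differences and keeping the better bound gives
$$|h_j(x')-h_j(x)|\le\eta(Y+Z)+6\min\{Y,Z\}.$$
Since $6\lambda\eta=18/152<1/2$, inequality (7) yields
$$W<\tfrac12(Y+Z)+36\lambda\min\{Y,Z\}.\tag{10}$$

Combine (8) and (10), using $|Y-Z|=Y+Z-2\min\{Y,Z\}$ and $\lambda\ge1$. The result is
$$Y+Z<76\lambda\min\{Y,Z\}=\tfrac\beta2\min\{Y,Z\}.$$
In particular $Y,Z>0$. Substituting back into (10) and using $36\lambda\le\beta/4$, we conclude that
$$\frac2\beta<\frac YZ<\frac\beta2,\qquad\qquad W<\frac\beta2\,Z.\tag{11}$$

**Step 6: no member serves two gadgets.** Suppose that $j$ serves distinct gadgets $(i,w)$ and $(i',w')$. Let $a',b'$ be the ball indices of the second. By symmetry there are two cases.

*Case $i=i'$ and $w<w'$.* The numbers $\rho_j(v_L(\omega_i))$, $\rho_j(v_R(\omega_i))$ and $\sigma_i$ are the same for both gadgets. Since $a'<a$ and $b'>b$, (5) gives
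$$H_{a'}(L)\ge\beta H_a(L),\qquad H_{b'}(R)\ge\beta H_b(R),\qquad H_{a'}(i)\le H_a(i)/\beta .$$
So the ratio $Y/Z$ of the second gadget is at least $\beta^2$ times that of the first. This contradicts the first part of (11).

*Case $\Delta=i'-i\ge1$.* Apply (9) and the second part of (11) to the first gadget with $s=i'$, and to the second gadget with $s=i$. Using $H_a(i)=H_b(i)$, we get
$$2^{-\Delta}H_b(i')\sigma_{i'}<\tfrac\beta2H_b(i)\sigma_i,\qquad2^{-\Delta}H_{a'}(i)\sigma_i<\tfrac\beta2H_{a'}(i')\sigma_{i'}.$$
Both $\sigma_i$ and $\sigma_{i'}$ are positive, because $Z>0$ for both gadgets. Multiplying the two inequalities and cancelling gives
$$\Big(\tfrac14\,q^{\,1/p_{a'}-1/p_b}\Big)^{\Delta}<\frac{\beta^2}4 .$$
But $1/p_{a'}-1/p_b=(b-a')/(8T)\ge1/8$. The left-hand side is therefore at least $(\beta^2/4)^\Delta\ge\beta^2/4$, a contradiction.

Each of the $T^2$ gadgets is served by some member, and each member serves at most one gadget. Thus $N\ge T^2$, contrary to the choice of $T$. No ensemble of $N$ members is correct and certifies $U/\lambda$ on this separable dataset, so $\Lambda_N(U)\ge\lambda$. ∎
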